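# The approximation threshold of maximum s–t flow with a lower path flow bound is 1 + ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2016, Białoń added to the κ-splittable flow problem the requirement that every used path carry at least a given flow. We ask how hard this requirement is on its own, when the number of paths is not limited. For maximizing the flow of one commodity, we give a polynomial method with approximation factor 1 + ln 2 ≈ 1.693. No smaller constant is attainable unless P = NP, even in acyclic networks. For networks that can hold at most ν connections of the minimal size, we obtain the exact threshold ρ_ν = Σ_{j≤ν} min(1/j, 2/ν) for each fixed ν ≥ 2, in directed graphs and in undirected planar graphs. For a fixed number K of commodities in a directed graph, the threshold is Kρ_ν. For minimizing the congestion of one commodity, it is 3/2. All these factors are attained by sending equal flows along paths, possibly repeated.

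**Keywords** Lower path flow bound · κ-Splittable flow · Approximation threshold · Acyclic network

## 1 Introduction

### 1.1 Problem

A path in a communication network is useless if it is too narrow for a single connection. For this reason, Białoń [2] equipped the κ-splittable multicommodity flow problem with *lower path flow bounds*: a path of commodity k carries either nothing or at least φ^lo(k).

The resulting model has two combinatorial elements, the limit κ on the number of paths and the lower bound. The first is a well known source of hardness. The second is described in [2] as intuitively difficult, but its difficulty is not measured. We therefore ask:

*If the path limit is lifted and only the lower bound remains, how well can a flow be optimized in polynomial time?*

Without the lower bound, the problem is a linear program, so any loss is due to the bound alone. We answer the question for the throughput formulation and, with one commodity, for the congestion formulation used in [2]. All approximation factors are written as numbers not less than 1.

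### 1.2 Related work

Baier, Köhler and Skutella [1] introduced κ-splittable flows. They showed that a maximum *uniform* s–t flow, made of a given number of paths with equal flows, can be found in polynomial time. This yields the factor 2 for maximum κ-splittable s–t flow. They also proved hardness below 3/2 for κ = 2. Koch and Spenke [8] proved hardness below 6/5 for every constant κ ≥ 2.

Other restrictions on flow values have been studied. Martens and Skutella [9] bound path flows from above. Thielen and Westphal [12] consider minimum quantities on *links*, and obtain the factor 2 − 1/λ for a common minimum quantity λ. This is a different constraint, since a flow that is large on every used link need not decompose into large paths.

The closest work is that of Naves, Sonnerat and Vetta [10], who maximize the flow on *link-disjoint* paths. They show that the best factor is logarithmic, even in undirected planar graphs. Their reduction uses a grid with harmonic capacities. As in Guruswami et al. [6], the crossings of the grid are replaced with instances of a hard two-path problem; see also Shepherd and Vetta [11]. This device is not available in acyclic graphs, where two disjoint paths can be found in polynomial time [5].

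For maximum flow with a lower path flow bound, the earlier techniques directly give two estimates. Rounding the capacities down to multiples of the bound gives the factor 2, and the two-path reduction of [1] excludes factors below 3/2. We know of no better published bounds.

We do not use the randomized rounding guarantee of [2, Theorem 2]. The last tail estimate in step 2 of its proof drops a factor, the number of small commodities, in the unfavorable direction. The order stated there for κ = 1 also conflicts with the hardness result of [3].

### 1.3 Contribution of this work

Let ν be the largest number of minimal-size connections of one commodity that fit in the network simultaneously, and put

$$\rho_\nu=\sum_{j=1}^{\nu}\min\Big(\frac1j,\frac2\nu\Big). \tag{1}$$

With H_i denoting the harmonic numbers, ρ_{2i} = ρ_{2i+1} = 1 + H_{2i} − H_i. The sequence begins 1, 3/2, 3/2, 19/12, 19/12, 97/60. It is nondecreasing and tends to 1 + ln 2.

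With no path limit, we establish the following thresholds. Each is attained in polynomial time, and attaining any smaller constant is NP-hard.

| Goal | Commodities | Networks | Threshold |
|---|---|---|---|
| Throughput | 1 | directed, acyclic, or undirected planar | 1 + ln 2 |
| Throughput, fixed ν ≥ 2 | 1 | directed, or undirected planar | ρ_ν |
| Throughput, fixed ν ≥ 2 | fixed K | directed | Kρ_ν |
| Congestion | 1 | directed, or undirected planar | 3/2 |

The method selects the best of the uniform flows of [1]. Our contribution there is the analysis, which must handle optimal paths that share links and carry arbitrarily large flows.

The single-commodity lower bound for fixed ν adapts the idea of [10] to a truncated harmonic sequence. The acyclic case needs a different construction, based on independent sets. As a by-product, it extends the logarithmic hardness of [10] to acyclic graphs.

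Section 2 states the problems, and Sect. 3 describes the method. Section 4 proves its guarantees, and Sect. 5 proves the lower bounds. Section 6 concludes.

## 2 Problem formulation

We have a directed or undirected graph G = (V, E) with m links of positive rational capacities c_e. Parallel links are allowed; they can be removed by subdivision. Commodity k = 1, …, K has a source s(k), a sink t(k) and a rational lower bound φ^lo(k) > 0. Paths do not repeat nodes.

A solution gives each commodity k some number η_k ≤ κ of paths from s(k) to t(k), with flows

$$\phi_i^k\ge\phi^{lo}(k),\qquad i=1,\dots,\eta_k. \tag{2}$$

The *load* of a link is the sum of the flows on the paths that use it. We consider two problems.

**(T)** Maximize Σ_{k,i} φ_i^k so that each link e has load at most c_e. Here η_k = 0 is allowed.

**(P)** Given demands D(k) ≥ φ^lo(k), minimize the congestion ξ so that Σ_i φ_i^k = D(k) for all k and each link e has load at most ξc_e.

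Problem (P) is the problem of [2].

When one commodity is discussed, we omit k and assume that t is reachable from s. For x > 0, let F(x) be the maximum s–t flow value under the capacities ⌊c_e/x⌋. By flow integrality, F(x) is the largest number of paths, with repetitions allowed, that can carry x each. The *connection number* is ν = F(φ^lo). For several commodities, ν is the largest of their connection numbers. In (T), we discard commodities whose connection number is zero.

For one commodity, define

$$J=\nu\ \text{ in (T)},\qquad J=\lfloor D/\phi^{lo}\rfloor\ \text{ in (P)}.$$

By (2), no solution has more than J paths. We call the path limit *slack* if κ ≥ min(J, m) for every commodity. This includes κ = ∞.

## 3 Solution method

### 3.1 General scheme

For an integer j ≥ 1, let x_j be the largest x with F(x) ≥ j. It is the largest flow that can be sent on each of j paths at once. Clearly x_1 ≥ x_2 ≥ ….

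**Algorithm 1** (one commodity)

1. If J ≥ 3m, set j* = J. Otherwise choose j* ∈ {1, …, J} maximizing j·x_j. Put U = j*·x_{j*}.
2. Find an integral s–t flow of value j* under the capacities ⌊c_e/x_{j*}⌋.
3. Discard its circulations and decompose it into at most min(j*, m) paths with positive integer flows.
4. Multiply these flows by x_{j*} in problem (T), or by D/j* in problem (P).

For (T) with several commodities, run Algorithm 1 for each commodity separately and route only the one with the largest U.

**Remark 1** As j* ≤ J, the multiplier in Step 4 is at least φ^lo. The output is thus feasible whenever the path limit is slack. In (T) its value is U. In (P) its congestion is at most D/U.

### 3.2 Run time

If j paths use link e exactly i_e times, the largest common flow they can carry is the minimum of c_e/i_e over the used links. Hence x_j = c_e/i for some link e and some integer i ≤ j. A binary search over i for each link finds x_j with O(m log(j+1)) maximum flow computations; see [1] for a faster procedure. Step 1 needs fewer than 3m values x_j, so the method is polynomial.

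## 4 Solution quality

In the three lemmas below there is one commodity. The first settles the case J ≥ 3m.

**Lemma 1** *For every j, every s–t flow respecting the capacities has value at most (j + m)x_j.*

*Proof* For x > x_j we have F(x) < j, so some s–t cut has Σ⌊c_e/x⌋ < j. The capacity of this cut is at most (j + m)x. Let x decrease to x_j. □

For smaller J, a comparison with the continuous relaxation is not enough.

**Remark 2** Let φ^lo = 1 and 0 < γ < 1. Connect a link of capacity 2 − γ in series with two parallel links of capacity 1. The optimal value of (T) is 1. The continuous optimum is 2 − γ, also after links narrower than φ^lo are pruned as in [2]. This relaxation therefore cannot certify any factor below 2.

Instead, we compare a solution with the whole sequence x_j. We divide each path flow by 1, 2, 3, …, as in the D'Hondt apportionment rule.

**Lemma 2** *Let φ_1, …, φ_η > 0 be path flows that together respect the capacities. For every nonnegative nondecreasing function h,*

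$$\sum_{i=1}^{\eta}\sum_{d\ge1}h(\phi_i/d)\le\sum_{j\ge1}h(x_j).$$

*Proof* Sort the quotients φ_i/d, with multiplicities, as q_1 ≥ q_2 ≥ …. At least j of them are not less than q_j, so Σ_i ⌊φ_i/q_j⌋ ≥ j. Replace the i-th path with ⌊φ_i/q_j⌋ copies carrying q_j each. No load grows, so F(q_j) ≥ j and q_j ≤ x_j. Now apply h and sum over j. □

We need a function h for which the quotients of a path flow pay for the whole flow. For β ∈ [1/2, 1], put

$$h_\beta(u)=\begin{cases}2\max(u-\beta,0)&\text{for }0<u<1,\\ \min(u,2\beta)&\text{for }u\ge1.\end{cases}$$

Since 2(1 − β) ≤ 1 ≤ 2β, this function is nondecreasing, and h_β(u) ≤ min(u, 2β) for all u > 0.

**Lemma 3** *If the path flows in Lemma 2 are all at least 1, then for every β ∈ [1/2, 1],*

$$\sum_{i=1}^{\eta}\phi_i\le\sum_{j\ge1}h_\beta(x_j). \tag{3}$$

*Proof* By Lemma 2, it suffices to show that Σ_d h_β(φ/d) ≥ φ for every φ ≥ 1. Let q = ⌊φ⌋, so that 1 ≤ φ/q < 2.

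If φ/q ≤ 2β, each of the first q terms is at least h_β(φ/q) = φ/q.

If φ/q > 2β, each of the first q terms equals 2β. Each of the next q terms is at least h_β(φ/(2q)) = φ/q − 2β.

In both cases the sum is at least φ. □

**Theorem 1** *For problem (T) with a slack path limit, in a directed or undirected graph, the method has approximation factor Kρ_ν < K(1 + ln 2).*

*Proof* First let K = 1, and choose the unit so that φ^lo = 1. If ν ≥ 3m, Lemma 1 bounds the optimal value by (ν + m)x_ν ≤ 4U/3 ≤ ρ_νU.

Otherwise, x_j ≤ U/j for all j ≤ ν. In particular, 1 ≤ x_ν ≤ U/ν. For j > ν we have x_j < 1, and so h_1(x_j) = 0. By (3) with β = 1, every solution has value at most

$$\sum_{j=1}^{\nu}\min(x_j,2)\le\sum_{j=1}^{\nu}\min\Big(\frac Uj,\frac{2U}\nu\Big)=\rho_\nu U.$$

For K commodities, apply this bound to each one separately and use the monotonicity of ρ_ν. □

In problem (P), flows are scaled up in Step 4, so values x_j below the lower bound become useful. This is the purpose of the parameter β.

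**Theorem 2** *For problem (P) with one commodity and a slack path limit, in a directed or undirected graph, Algorithm 1 has approximation factor 3/2. If D ≥ 67φ^lo, the factor is at most 1.45.*

*Proof* Choose the unit so that φ^lo = 1; then J = ⌊D⌋. Multiplying all capacities by a constant does not change the choices of the algorithm, so assume that the optimal congestion is 1. For the claimed factor R, we must show that U ≥ D/R.

If J = 1, the optimal solution has one path and U = x_1 ≥ D. If J ≥ 3m, Lemma 1 gives D ≤ 4U/3. So let 2 ≤ J < 3m, and suppose that U < D/R. We reach a contradiction in steps.

1. Put β = D/(RJ). Put θ = 3/4 if R = 3/2, and θ = 0.7 if R = 1.45. We claim that β ∈ [1/2, 1] and that

$$\text{every integer } j<D/R \text{ satisfies } j\le\theta J. \tag{4}$$

   For R = 3/2, the inequalities J ≤ D < J + 1 give β ∈ [2/3, 1). Also, j < 2D/3 implies j ≤ ⌊(2J+1)/3⌋. This is at most 3J/4, by inspection for J = 2, 3 and because 8J + 4 ≤ 9J for J ≥ 4.

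   For R = 1.45 and J ≥ 67, we have 1/R ≤ β < 68/(67R) < 0.7. Then (4) follows from D/R = βJ.

2. Define

$$\psi(u)=\begin{cases}\min(1/u,2)&\text{for }0<u\le\theta,\\ 2(1/u-1)&\text{for }\theta<u\le1.\end{cases}$$

   This function is nonincreasing, as θ ≥ 1/2. For j ≤ J and u = j/J, we have x_j ≤ U/j < D/(Rj) = β/u.

   If u ≤ θ, then h_β(x_j) ≤ min(x_j, 2β) ≤ βψ(u). If u > θ, then j ≥ D/R by (4). Hence x_j < 1, and again h_β(x_j) ≤ βψ(u). Finally, for j > J we have x_j ≤ x_J < β, so h_β(x_j) = 0.

3. Applying (3) to an optimal solution gives

$$D\le\beta\sum_{j=1}^{J}\psi(j/J)\le\beta J\int_0^1\psi(u)\,du=\frac DR\Big(\ln\frac2\theta+2\theta-1\Big).$$

   For θ = 3/4, the bracket equals ln(8/3) + 1/2 < 3/2. For θ = 0.7, it equals 1.4498… < 1.45. In both cases we obtain D < D. □

## 5 Limits of the solution quality

Throughout this section κ = ∞ and φ^lo = 1. Two paths therefore cannot share a link whose load is below 2. The *width* of a path is the smallest capacity on it.

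### 5.1 General scheme

A *filter* is a graph with an entry node and an exit node, in which each link is marked *wide* or *narrow*. A path is wide if all its links are wide. A *packing* is a set of link-disjoint paths from the entry to the exit. For integers a, b ≥ 1 and a real δ ≥ 0, a filter is

- *(a, b)-open* if it has a packing of a + b paths, at least a of them wide;
- *(a, δ)-closed* if every packing with more than δa wide paths has at most (1 + δ)a paths in all.

A closed filter thus forces a choice between wide paths and many paths.

Take integers r ≥ 2 and L ≥ 1, numbers w_1 ≥ … ≥ w_r > 0, and filters Φ_1, …, Φ_{r−1}. Their *chain* is built on nodes s = z_0, z_1, …, z_r = t. From z_0 to z_1 lead rL parallel links of capacity w_1. Filter Φ_j has entry z_j and exit z_{j+1}. Its wide links get capacity w_1, and its narrow links get capacity w_{j+1}. The parts share no other nodes.

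**Lemma 4**

*(i) If each Φ_j is (jL, (r − j)L)-open, the chain has rL link-disjoint s–t paths, divided into r classes of L paths, such that the paths of class i have width at least w_i.*

*(ii) If each Φ_j is (jL, δ)-closed, every set of link-disjoint s–t paths has total width at most*

$$(1+\delta)L\max_j (jw_j)+\delta rLw_1. \tag{5}$$

*Proof* (i) In Φ_j, assign jL wide paths of the packing to classes 1, …, j. Assign the other paths, whose widths are at least w_{j+1}, to classes j + 1, …, r. Distribute the initial links among the classes, and join paths of equal classes at the nodes z_j.

(ii) Let the set have η paths; then η ≤ rL. The nodes z_1, …, z_{r−1} separate consecutive parts, so the set induces a packing of η paths in every filter. Let j ≥ 1 be the smallest index with η ≤ (1 + δ)jL. Clearly j ≤ r.

If j = 1, no path has width above w_j. If j > 1, a path of width above w_j must be wide in Φ_{j−1}. This filter is closed and η > (1 + δ)(j − 1)L, so there are at most δ(j − 1)L such paths. In both cases the total width is at most ηw_j + δrLw_1, which implies (5). □

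For problem (T), we take a small rational γ ∈ (0, 1/2) and use

$$w_j=\min(2-\gamma,\ r/j),\qquad j=1,\dots,r. \tag{6}$$

All capacities then lie in [1, 2), and

$$\max_j (jw_j)\le r,\qquad \sum_j w_j\ge r(\rho_r-\gamma). \tag{7}$$

With such capacities, the optimal value of (T) equals the largest total width of link-disjoint s–t paths.

### 5.2 Networks with a fixed connection number

A *crossing instance* is a graph Q with wide and narrow links and four distinct terminals, called west, east, north and south. It is *positive* if it contains a wide west–east path and a north–south path that are link-disjoint. Otherwise it is *negative*. We use the following known result.

**Fact 1** *Deciding whether a crossing instance is positive is NP-hard in each of these cases:*

*(a) Q is directed and all links are wide [5];*

*(b) Q is undirected and planar, with the terminals on the outer face in the order west, north, east, south ([10]; see also [11, Sect. 2]).*

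**Lemma 5** *From Q, a and b, one can build in time polynomial in a, b and the size of Q a filter that is (a, b)-open if Q is positive and (a, 0)-closed if Q is negative. In case (b) the filter is planar, with the entry and the exit on the outer face.*

*Proof* Arrange copies of Q in a rows and b columns. In each row, wide connecting links lead from the entry to the first west terminal, from each east terminal to the next west terminal, and from the last east terminal to the exit. Each column is connected in the same way, from north to south, by narrow links. In case (b), draw the entry at the upper left corner and the exit at the lower right corner.

If Q is positive, the a rows and b columns supply the required packing.

Let Q be negative, and let a packing contain a wide path p. This path avoids the links connecting the copies in a column, so it runs along one row i. It uses all connecting links of that row and contains a wide west–east path in each of its copies.

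Let Z consist of the entry, all nodes in the rows above i, and, in each copy of row i, the nodes reachable inside that copy from its north terminal without using a link of p. Since Q is negative, no south terminal of row i lies in Z. Apart from links of p, the only links leaving Z are the last links of the i − 1 upper rows and the first links of the a − i lower rows. Every other path of the packing uses one of these a − 1 links. □

**Theorem 3** *Fix ν ≥ 2, K ≥ 1 and ε > 0. With no path limit, it is NP-hard to approximate:*

*(i) problem (T) with one commodity and connection number at most ν within ρ_ν − ε, both in directed graphs and in undirected planar graphs;*

*(ii) problem (T) with K commodities and connection number at most ν within Kρ_ν − ε, in directed graphs;*

*(iii) problem (P) with one commodity within 3/2 − ε, both in directed graphs and in undirected planar graphs.*

*Proof* In each part, γ is chosen sufficiently small.

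(i) Build the chain with r = ν, L = 1, the numbers (6) and the filters of Lemma 5. The initial links limit its connection number to ν. In case (b) the chain is planar. By Lemma 4 and (7), the optimal value is at least ν(ρ_ν − γ) if Q is positive, and at most ν if Q is negative.

(ii) Take Q from case (a). Give commodity k its own copy of the chain from (i), starting at s(k). From the end of this copy draw ν links, placed at *positions* (k − 1)ν + 1, …, kν.

Fix a sequence of swaps of neighboring positions that reverses the order of all Kν positions. For each swap of positions i and i + 1, in turn, insert a new copy of Q. The current links at positions i and i + 1 end at its west and north terminals, respectively. New links at positions i + 1 and i start at its east and south terminals, respectively. After the last swap, the links at positions (K − k)ν + 1, …, (K − k + 1)ν end at t(k). All added links have capacity 2 − γ.

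If Q is positive, all swaps can be carried out by disjoint paths. The optimal value is then at least Kν(ρ_ν − γ).

Let Q be negative. The paths of a solution are link-disjoint, so after each swap they occupy different positions. Two paths passing through one copy of Q cannot exchange their order, since that would make Q positive. A path passing through a copy alone can only stay in place or move to an unoccupied neighboring position. Thus the order of the paths never changes.

However, paths of different commodities must reverse their order to reach their sinks. So only one commodity is routed, and by (i) the value is at most ν.

(iii) This is essentially the two-path argument of [1]. Use the chain from (i) with ν = 2, so that w_1 = 2 − γ and w_2 = 1. Set D = 3 − γ. If Q is positive, congestion 1 is attainable.

Let Q be negative. A solution has at most two paths. If it has one path, or two paths sharing a link, its congestion is at least D/(2 − γ). If it has two disjoint paths, neither is wide in the filter, so both use links of capacity 1. One of them carries at least D/2. In all cases the congestion is at least (3 − γ)/2. □

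### 5.3 Acyclic networks

We now build a filter without cycles. Let α(Γ) denote the independence number of a graph Γ. We use the following form of Zuckerman's derandomization [13] of Håstad's theorem [7].

**Fact 2** *Given an undirected graph Γ with g vertices and an integer N with 1 ≤ N ≤ g, it is NP-hard to distinguish α(Γ) ≥ N from α(Γ) ≤ N/√g.*

In our filter, wide paths choose vertices and narrow paths test the edges, in the spirit of Even, Itai and Shamir [4]. A narrow path can evade a test by following unused wide links. We arrange that only g paths can do so, however many there are to be tested.

**Lemma 6** *Let Γ have g vertices and at least one edge. Let a be a multiple of N, and let δa ≥ g. In time polynomial in g, a and b, one can build an acyclic directed filter that is (a, b)-open if α(Γ) ≥ N and (a, δ)-closed if α(Γ) ≤ δN.*

*Proof* We proceed in steps.

1. *Construction.* The filter has a/N *blocks*. A *level* is a pair consisting of a block and an edge of Γ. Number the levels 1, …, Λ, block by block. Create nodes y_0, …, y_Λ, where y_0 is the entry and y_Λ is the exit.

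   For a level l = (B, {u, v}), create 2b *gates*. Of these, b belong to (B, u) and b belong to (B, v). A gate is a wide link between two new nodes, its tail and its head. For each gate of level l, add narrow links from y_{l−1} to its tail and from its head to y_l.

   Each block B has two further nodes, in_B and out_B. Add N parallel wide links from the entry to in_B, and N from out_B to the exit.

   For each vertex v of Γ, add wide links that join all gates of (B, v), in nondecreasing order of level, into one path from in_B to out_B. Call this path *lane* (B, v). For an isolated vertex, the lane is a single link.

   The filter is acyclic. A topological order is: y_0, all nodes in_B, the gate nodes of level 1 in lane order, y_1, the gate nodes of level 2, and so on, with all nodes out_B placed just before y_Λ.

2. *The open case.* Let I be an independent set of size N. In every block, route N wide paths along the lanes of the vertices of I. This gives a wide paths. At each level, one endpoint of the edge is outside I, so its b gates are unused. These gates carry b further link-disjoint paths through y_0, y_1, …, y_Λ.

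3. *The closed case.* Let α(Γ) ≤ δN, and let a packing have more than δa wide paths. Each wide path contains a whole lane, and different paths contain different lanes. In some block B, more than δN lanes are occupied in this way. Their vertices are not independent, so they include both ends of an edge {u, v}.

   Let l be the level (B, {u, v}). Let Z consist of

   - the nodes y_0, …, y_{l−1};
   - all nodes of the lanes of the blocks preceding B;
   - in_B and all gate nodes of B at levels below l;
   - the tails of all gates of level l.

   The set Z contains the entry but not the exit. No narrow link leaves Z. Indeed, narrow links of levels below l have both ends in Z, and those of levels above l have neither. At level l, the links from y_{l−1} to tails lie inside Z, and the links from heads to y_l lie outside.

   The wide links leaving Z are:

   - N links to the exit for each block preceding B;
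   - N links from the entry for each block following B;
   - one link on each of the g − 2 lanes of B other than (B, u) and (B, v);
   - some links of the lanes (B, u) and (B, v).

   All links of the last kind are used by two paths of the packing. Hence the packing has at most (a − N) + (g − 2) + 2 ≤ a + g ≤ (1 + δ)a paths. □

Let R_0 = 1.3748… be the root of R = 1 + ln(2/R).

**Theorem 4** *In acyclic directed graphs, with one commodity and no path limit, it is NP-hard to approximate:*

*(i) problem (T) within any constant below 1 + ln 2;*

*(ii) problem (P) within any constant below R_0, even if D ≥ 67φ^lo.*

*Proof* Take Γ and N from Fact 2. We may assume that Γ has an edge and that g exceeds any prescribed constant, since other instances can be decided directly. Put δ = 1/√g and L = Ng². Build Φ_j by Lemma 6 with a = jL and b = (r − j)L. The resulting chain is acyclic and has size polynomial in g and r. Its filters are all open if α(Γ) ≥ N, and all closed if α(Γ) ≤ δN.

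(i) Use the numbers (6). By Lemma 4 and (7), the optimal value is at least rL(ρ_r − γ) in the open case, and at most (1 + 3δ)rL in the closed case. For a large constant r, a small γ and large g, the ratio is arbitrarily close to 1 + ln 2.

(ii) Let 1 < R < R_0. Choose a rational ω with 1 < ω < 2/R and 1 + ln ω > R. Put w_j = min(ω, r/j) and D = LΣ_j w_j. As r grows, D/(rL) tends to

$$\int_0^1\min(\omega,1/u)\,du=1+\ln\omega.$$

Thus, for a large constant r and large g, we have D > R(1 + 3δ)rL and D ≥ 67.

In the open case, Lemma 4(i) gives a solution of congestion at most 1. In the closed case, suppose that a solution has congestion at most R. All its loads are at most Rω < 2, so its paths are link-disjoint. Each carries at most R times its width. By (5), D ≤ R(1 + 3δ)rL, a contradiction. □

The same filters apply to the problem of [10].

**Corollary 1** *For some constant c > 0, maximizing the total width of link-disjoint s–t paths in an acyclic directed graph with m links is NP-hard to approximate within c log m.*

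*Proof* In the construction of Theorem 4, take r = ⌊√g⌋ and w_j = 1/j. The optimal value is at least LH_r in the open case. By (5), it is at most (1 + δ)L + δrL ≤ 3L in the closed case. Since m is polynomial in g, we have H_r = Ω(log m). □

## 6 Conclusions and further work

We have measured the difficulty that lower path flow bounds cause when the number of paths is free. Unless P = NP, the best factor for one commodity is 1 + ln 2 for throughput and 3/2 for congestion. In both cases, no polynomial method has a better worst-case constant than the choice of the best uniform flow.

Several questions remain open. For congestion with D ≥ 67φ^lo, Theorems 2 and 4 only place the threshold between 1.374 and 1.45. For several commodities, we have proved tightness only for throughput in general directed graphs. Finally, our guarantees assume a slack path limit. The lower bounds carry over to the full model, in which κ is part of the input, but its exact threshold is not determined here.

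## Appendix: List of the most important symbols

| Symbol | Meaning |
|---|---|
| m, K, κ | Number of links, number of commodities, path limit |
| φ^lo, D | Lower path flow bound, demand |
| F(x) | Largest number of paths that can carry x each |
| x_j | Largest common flow on j paths |
| ν, ρ_ν | Connection number, threshold (1) |
| J | Bound on the number of paths implied by φ^lo |
| U | Value of the uniform flow chosen by Algorithm 1 |
| Φ_j | The j-th filter of a chain |
| r, L, w_j | Number of classes in a chain, class size, class widths |
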